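\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}

\title{Optimal cost and critical growth for the controllability of degenerate parabolic equations with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the null controllability, by a locally distributed control, of one-dimensional parabolic equations with memory whose diffusion coefficient satisfies $-\alpha_1a\le xa'\le\alpha a$ with $\alpha<2$. The memory kernel may depend on the space variable and decays like $e^{-\kappa/(T-t)}$ at the final time, with $\kappa$ a sufficiently large constant. For linear kernels of size $M$, the logarithm of the worst control cost is of exact order $(MT)^{2/5}$, when $MT$ is large and $M$ and $T$ stay away from zero. We then consider locally Lipschitz nonlinear kernels of growth $|y|\,g(\log(2+|y|))$, with $g$ positive, continuous, nondecreasing and doubling. Every bounded initial state can be driven to zero for every such kernel if and only if $\int_1^\infty \ell^{-1/6}g(\ell)^{-1/3}\,d\ell=\infty$. In particular, the critical growth in the scale $|y|\log^p|y|$ is $p=5/2$, and this value is controllable. If the integral converges, we construct a smooth kernel and an initial state for which no control prevents blow-up.
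\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how large the memory term of a degenerate parabolic equation can be if the equation is to be driven to zero, and what the control then costs. The system under study is
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\displaystyle y_t-(a(x)y_x)_x=\int_0^tF\big(t,s,x,y(s,x)\big)\,ds+1_\omega u, & (t,x)\in Q,\\[2mm]
y(t,1)=0, & t\in(0,T),\\
y(t,0)=0\ \ (WD)\quad\text{or}\quad (ay_x)(t,0)=0\ \ (SD), & t\in(0,T),\\
y(0,x)=y_0(x), & x\in(0,1),
\end{array}\right.
\end{equation}
where $Q=(0,T)\times(0,1)$, the control $u\in L^2(Q)$ acts on a nonempty open set $\omega\Subset(0,1)$, and all functions are real valued. By the \emph{linear system} we mean \eqref{sys} with $F=b(t,s,x)y$ and $b$ bounded. We assume that
\begin{equation}\label{hyp-a}
\left\{
\begin{array}{l}
a\in C([0,1])\cap C^1((0,1]),\qquad a>0\ \text{ in }(0,1],\\
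-\alpha_1a(x)\le xa'(x)\le\alpha a(x)\ \text{ in }(0,1],\quad\text{for some }\alpha_1\ge0,\ \alpha\in[0,2).
\end{array}\right.
\end{equation}
In the weakly degenerate case (WD) we require $\alpha<1$. In the strongly degenerate case (SD) we require $\alpha\ge1$, $a\in C^1([0,1])$ and $a(0)=0$. The lower bound on $xa'$ is an addition to the usual hypotheses; it holds whenever $a$ is nondecreasing near $0$. The model is $a(x)=x^\alpha$ with $0\le\alpha<2$, which includes the heat equation.

Without memory, \eqref{sys} is null controllable \cite{ACF,FI}. A constant kernel destroys this property \cite{GI,ZG,ZZ}. For the heat equation with a smooth space-dependent kernel, D.~A. Souza and R. Vanlaere \cite{SV} recently proved that it already fails if $b(T,0,x)\neq0$ at one point $x\notin\overline\omega$.

The positive results for such kernels therefore assume that the kernel vanishes at $t=T$. Nonlinear nondegenerate equations with smooth kernels supported away from $t=0$ and $t=T$ are treated in \cite{LaBa,SBN}. Q. Tao and H. Gao \cite{TG} only require $e^{C/(T-t)}b$ to be bounded. B. Allal and G. Fragnelli \cite{AF}, whose paper is our starting point, obtain null controllability of the linear degenerate system under a condition of the form
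\begin{equation}\label{AFcond}
(T-t)^{2k}e^{C/(T-t)^4}b\in L^\infty((0,T)\times Q),
\end{equation}
and note that the power $4$ can be lowered to $2$. See \cite{AFS} for a singular potential. As far as we know, neither the optimal dependence of the cost on the size of the kernel nor the admissible growth of a nonlinear kernel has been determined, even for $a\equiv1$.

For terms that are local in time, both questions have a long history. A potential $V$ contributes a factor $\exp(C\|V\|_\infty^{2/3})$ to the cost \cite{FZ1}. T. Duyckaerts, X. Zhang and E. Zuazua \cite{DZZ} showed, using a construction of V.~Z. Meshkov \cite{Me}, that this is optimal for systems in even dimensions. Nonlinearities that are $o(|y|\log^{3/2}|y|)$ can be controlled \cite{Ba,FZ2}, while for growth $|y|\log^p|y|$ with $p>2$ blow-up may be unavoidable \cite{FZ2}. The particular nonlinearities $Ky\log^p(2+|y|)$ have recently been controlled for $p<2$ in \cite{LB} and for $p=2$ in \cite{CEM}.

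Our aim is to answer both questions for memory terms. Let $\kappa=\kappa(a,\omega)$ be the constant defined in Section \ref{sec:carleman}, and denote the cost of the linear system by
\[
\mathcal C(b,T):=\sup_{\|y_0\|_{L^2(0,1)}=1}\ \inf\big\{\|u\|_{L^2(Q)}:\ y(T,\cdot)=0\big\}.
\]
For the kernels that satisfy
\begin{equation}\label{hyp-b}
|b(t,s,x)|\le Me^{-\kappa/(T-t)},
\end{equation}
Theorems \ref{thm:cost} and \ref{thm:lower} give
\begin{equation}\label{twosided}
\exp\big(c(MT)^{2/5}\big)\le\sup_b\,\mathcal C(b,T)\le\exp\big(C(MT)^{2/5}\big),
\end{equation}
provided $M,T\ge\varepsilon>0$ and $MT$ is large, with constants depending on $a$, $\omega$ and $\varepsilon$. In particular, for any fixed $M>0$ the worst cost tends to infinity with $T$.

For nonlinear kernels, let $g$ satisfy
\begin{equation}\label{hyp-g}
g:[0,\infty)\to(0,\infty)\ \text{ is continuous and nondecreasing},\qquad g(2\ell)\le C_g\,g(\ell).
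\end{equation}
We denote by $\mathcal G(g,T)$ the class of measurable functions $F$ that are Lipschitz in $y$ on bounded sets, uniformly in $(t,s,x)$, and satisfy, for some constant $C_F$,
\begin{equation}\label{hyp-F}
|F(t,s,x,y)|\le C_F\,e^{-\kappa/(T-t)}\,|y|\,g\big(\log(2+|y|)\big).
\end{equation}
Theorems \ref{thm:nonlinear} and \ref{thm:blowup} show that every $y_0\in L^\infty(0,1)$ can be driven to zero for every $F\in\mathcal G(g,T)$ if and only if
\begin{equation}\label{test}
\int_1^\infty\frac{d\ell}{\ell^{1/6}\,g(\ell)^{1/3}}=\infty .
\end{equation}
For the growth $|y|\log^p|y|\,(\log\log|y|)^q$, with $p,q\ge0$, this means $p<5/2$, or $p=5/2$ and $q\le3$. Uncontrolled solutions can blow up as soon as $p>2$ (Remark \ref{rem:kaplan}). The kernels in both lower bounds vanish near $t=T$, so they satisfy \eqref{AFcond}, or its nonlinear analogue, for every choice of the constants.

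Let us sketch the method. For the positive results we keep the scheme of \cite{AF,FI,TG}: a Carleman estimate gives a control for the nonhomogeneous equation
\begin{equation}\label{sys-nonhom}
z_t-(a(x)z_x)_x=f+1_\omega u\quad\text{in }Q,
\end{equation}
and a fixed point argument brings in the memory. The new ingredient is a term $H(t/T+r(x))$ in the weight, where $r$ is the intrinsic distance to the boundary and $H$ is an essentially arbitrary convex function. The Carleman estimate gains a factor $H'\sqrt{H''}$, even at the degenerate point. Since the weight grows in time, the Volterra structure gains another factor $H'/T$. We are thus led to the equation $(H')^2\sqrt{H''}=Cg(H)$, whose solutions are global exactly when \eqref{test} holds. In this sense \eqref{test} is an analogue of the Keller--Osserman condition \cite{Ke,Os}. For the negative results we construct compactly supported functions that solve an adjoint equation with memory up to an exponentially small error. They pass from one oscillating mode to the next, an idea taken from \cite{DZZ,Me}.

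\begin{remark}
A potential is obtained from such a construction by dividing by the solution, so zeros are an obstacle; the examples of \cite{DZZ,Me} are complex or vector valued. A memory kernel is obtained by dividing by a time average of the square of the solution. This is why our examples can be real, scalar and one-dimensional.
\end{remark}

The paper is organized as follows. Section \ref{sec:wp} contains the functional setting and two preliminary lemmas. Section \ref{sec:carleman} proves the Carleman estimate, which is applied to \eqref{sys-nonhom} in Section \ref{sec:nonhom} and to \eqref{sys} in Section \ref{sec:memory}. The lower bounds are proved in Section \ref{sec:lower}. Section \ref{sec:comments} discusses the scope of the results.

\section{Well-posedness and preliminary results}\label{sec:wp}

Let $H^1_a$ be the space of functions $v\in L^2(0,1)$, locally absolutely continuous in $(0,1]$, with $\sqrt a\,v_x\in L^2(0,1)$ and $v(1)=0$. In the (WD) case we also require $v(0)=0$. Set $H^2_a:=\{v\in H^1_a: av_x\in H^1(0,1)\}$ and
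\[
W_T:=L^2(0,T;H^1_a)\cap C([0,T];L^2(0,1)),\qquad
Z_T:=L^2(0,T;H^2_a)\cap H^1(0,T;L^2(0,1)).
\]
The operator $\mathcal Av=-(av_x)_x$ with domain $H^2_a$ is the self-adjoint operator associated with the form $\int_0^1av_xw_x\,dx$ on $H^1_a$; see \cite{ACF,CMP}. We write $P=\partial_t+\mathcal A$ and $P^*=-\partial_t+\mathcal A$. A norm without subscript is the $L^2$ norm, on $Q$ or on $(0,1)$ according to the context.

By \eqref{hyp-a} we have $a(x)\ge a(1)x^\alpha$. Hence $L:=\int_0^1a^{-1/2}dx$ is finite, $\int_x^1a^{-1}\le Cx^{-\alpha/2}$, and
\begin{equation}\label{pointwise}
|v(x)|\le Cx^{-\alpha/4}\|\sqrt a\,v_x\|,\qquad v\in H^1_a .
\end{equation}
So the form is coercive, and $H^1_a$ embeds compactly in $L^2(0,1)$ and continuously in $L^{p_0}(0,1)$, where $p_0=8/(2+\alpha)>2$. We shall use the following classical facts (see \cite{ACF,CMP,LM}).

\begin{proposition}\label{prop:wp}
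For $y_0\in L^2(0,1)$ and $f\in L^2(0,T;(H^1_a)')$, the problem $Py=f$, $y(0)=y_0$ has a unique variational solution $y\in W_T$. It satisfies $\|\sqrt a\,y_x\|\le C(\|y_0\|+\|f\|_{L^2(0,T;(H^1_a)')})$ with $C$ independent of $T$, and
\begin{equation}\label{duality}
\int_0^1\big(y(T)v(T)-y_0v(0)\big)\,dx=\int_0^T\langle f,v\rangle\,dt-\iint_Qy\,P^*v\,dx\,dt,\qquad v\in Z_T.
\end{equation}
The map $(y_0,f)\mapsto y$ is continuous from $H^1_a\times L^2(Q)$ to $Z_T$. The space $Z_T$ embeds continuously in $C([0,T];H^1_a)$ and compactly in $L^2(Q)$. The semigroup $e^{-t\mathcal A}$ is contractive in $L^2(0,1)$ and in $L^\infty(0,1)$.
\end{proposition}

Picard iteration in the Duhamel formula shows that the linear system has a unique solution in $W_T$ for all $y_0\in L^2(0,1)$ and $u\in L^2(Q)$. For $F\in\mathcal G(g,T)$, a solution of \eqref{sys} means a variational solution in $W_T\cap L^\infty(Q)$. It is unique by Gronwall's lemma. If $y_0\in L^\infty(0,1)$ and $u=0$, Picard iteration in $L^\infty$ gives a solution on a short time interval.

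Fix $x_0\in\omega$ and $\delta_0>0$ such that the intervals $\omega_j:=(x_0-j\delta_0,x_0+j\delta_0)$, $1\le j\le4$, lie in $\omega$. Put $I_-=(0,x_0)$, $I_+=(x_0,1)$ and
\[
r(x):=\int_0^xa^{-1/2}\quad\text{on }I_-,\qquad r(x):=\int_x^1a^{-1/2}\quad\text{on }I_+ .
\]
We use $r$ as a coordinate on each of the two intervals. With $m=\sqrt a$ and $B=m_r/m$, we have
\begin{equation}\label{liouville}
(av_x)_x=v_{rr}+Bv_r,\qquad av_x^2=v_r^2,\qquad |dx|=m\,|dr| .
\end{equation}

\begin{lemma}\label{lem:geom}
On $I_\pm$ we have $|B|\le C/r$. If $v\in H^1_a$ vanishes outside $I_\pm\cap\{r\le R\}$, then $\|v\|\le CR\|v_r\|$.
\end{lemma}

\begin{proof}
On $I_+$ the coefficient $a$ is of class $C^1$ and bounded away from zero, and both claims are clear. On $I_-$ the function $x/\sqrt a$ tends to $0$ at $x=0$, and its derivative with respect to $r$ is $1-xa'/(2a)$. Thus
\[
(1-\alpha/2)\,r\le x/\sqrt a\le(1+\alpha_1/2)\,r .
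\]
The first inequality gives $|B|=|a'|/(2\sqrt a)\le C\sqrt a/x\le C/r$. By \eqref{pointwise}, $xv^2\to0$ as $x\to0$. So the second inequality gives $\|v\|^2=-2\int xvv_x\,dx\le CR\|v\|\,\|v_r\|$.
\end{proof}

We also need a local bound that is valid up to the degenerate point. For $(t_*,x_*)\in Q$ and $0<\delta\le1$, set
\[
D_\delta(t_*,x_*):=\Big\{(t,x)\in Q:\ t_*-\delta^2<t<t_*,\ \Big|\int_{x_*}^xa^{-1/2}\Big|<\delta\Big\}.
\]

\begin{lemma}\label{lem:sup}
There are $C,\nu>0$, depending only on $a$, such that every $z\in Z_T$ with $z(0)=0$ satisfies
\[
|z(t_*,x_*)|\le\delta^2\|Pz\|_{L^\infty(D_\delta)}+C\delta^{-\nu}\|z\|_{L^2(D_\delta)},\qquad D_\delta=D_\delta(t_*,x_*).
\]
\end{lemma}

\begin{proof}
We use De Giorgi's iteration. We may assume that $Pz$ is bounded in $D_\delta$. There, the function $h=z-(t-t_*+\delta^2)\|Pz\|_{L^\infty(D_\delta)}$ satisfies $h\le z$ and $h_t-(ah_x)_x\le0$. For $k>0$ put
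\[
k_n=k(1-2^{-n}),\qquad D^n=D_{\delta(1+2^{-n})/2},\qquad U_n=\iint_{D^n}(h-k_n)_+^2\,dx\,dt .
\]
We work in $t<t_*$. Let $\chi$ be a cut-off function equal to $1$ in $D^{n+1}$ and to $0$ outside $D^n$, with $|\chi_t|+a\chi_x^2\le C4^n\delta^{-2}$. The function $w=\chi(h-k_{n+1})_+$ takes values in $H^1_a$ and vanishes at $t=0$. Testing the inequality for $h$ with $\chi w$, we get
\[
\sup_{t<t_*}\|w(t)\|^2+\int_0^{t_*}\|\sqrt a\,w_x\|^2dt\le C4^n\delta^{-2}U_n .
\]
By H\"older's inequality and the embedding in $L^{p_0}$, the left-hand side controls the square of the norm of $w$ in $L^{q_0}((0,t_*)\times(0,1))$, where $q_0=4-4/p_0>2$. Moreover $|\{w>0\}|\le4^{n+1}k^{-2}U_n$. With $1/\nu=1-2/q_0$ we obtain
\[
U_{n+1}\le C\,16^n\delta^{-2}\,U_n\,(U_n/k^2)^{1/\nu}.
\]
Hence $U_n\to0$ if $U_0\le c\,\delta^{2\nu}k^2$, which holds for $k\ge C\delta^{-\nu}\|z\|_{L^2(D_\delta)}$. For such $k$ we have $h\le k$ in $D_{\delta/2}$. Since $z$ is continuous in $Q$, this bounds $z(t_*,x_*)$ from above. The same argument applies to $-z$.
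\end{proof}

\section{Carleman estimates}\label{sec:carleman}

Let $N\ge2$ and $\lambda\ge8N$ be parameters to be fixed below. We call a function $H\in C^2([0,L+1])$ \emph{admissible} if
\begin{equation}\label{admissible}
H\ge0,\qquad H'\ge\lambda,\qquad 0<H''\le (H')^2/\lambda .
\end{equation}
Given such a function, we define
\begin{gather*}
\xi(t,x):=\frac tT+r(x),\qquad \theta(t):=\frac1t+\frac1{T-t},\qquad \psi(x):=e^{r(x)}-2e^L,\\
\tau(t):=H'(t/T)+\lambda\theta(t),\qquad r_0(t):=\frac{2N}{\tau(t)},
\end{gather*}
and the weights
\begin{equation}\label{weights}
\Phi:=H(\xi)+\lambda\theta\psi-N\log\max\{r,r_0\},\qquad \Gamma:=H'(\xi)\sqrt{H''(\xi)} .
\end{equation}
We also set
\[
\kappa:=2\lambda e^L .
\]

\begin{lemma}\label{lem:weights}
There are $c,C>0$, depending only on $N$ and $L$, such that
\begin{equation}\label{W1}
c\,e^{H(\xi)-\kappa\theta}\le e^\Phi\le C\,H'(\xi)^Ne^{H(\xi)-\theta/2}.
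\end{equation}
Moreover, for $0<s<t<T$,
\begin{equation}\label{W2}
\Phi(s,x)-\Phi(t,x)\le H(\xi(s,x))-H(\xi(t,x))+\frac{\kappa}{T-t}.
\end{equation}
\end{lemma}

\begin{proof}
We have $-2e^L\le\psi\le-1$, $\ 1/\tau\le\max\{r,r_0\}\le L+1$ and $\tau\le H'(\xi)(1+\theta)$. This gives \eqref{W1}. Next, $\Phi$ is locally Lipschitz in $t$ and $\tau'\ge\lambda\theta'$. So for almost every $t$,
\[
\partial_t\big(\Phi-H(\xi)\big)=\lambda\theta'\psi+N\frac{\tau'}{\tau}1_{\{r<r_0\}}
\ge\lambda\theta'\Big(\psi+\frac N\tau1_{\{r<r_0\}}\Big).
\]
The last bracket lies in $[-2e^L,0]$, and $\theta'\le(T-t)^{-2}$. The right-hand side is therefore at least $-\kappa(T-t)^{-2}$, and \eqref{W2} follows by integration.
\end{proof}

The main result of this section is uniform with respect to $T$ and $H$.

\begin{theorem}\label{thm:carleman}
There exist $N$, $\lambda$ and $C_0$, depending only on $a$ and $x_0$, with the following property. For every $T>0$, every admissible $H$ and every $v\in Z_T$ that vanishes in $(0,T)\times\omega_1$,
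\begin{equation}\label{carleman}
\|\Gamma e^\Phi v\|\le C_0\|e^\Phi P^*v\| .
\end{equation}
\end{theorem}

\begin{proof}
The functions $1_{I_-}v$ and $1_{I_+}v$ belong to $Z_T$, so it suffices to work on one of the two intervals, in the coordinate $r$. By the factor $e^{-\theta/2}$ in \eqref{W1} and a cut-off in time, we may assume that $v$ vanishes near $t=0$ and $t=T$. We shall choose $N$ first, then an auxiliary number $K\ge2$, and finally $\lambda$. In Steps 1 and 2 the constants $C$ depend only on $a$ and $x_0$. In Step 3 they may also depend on $N$.

\medskip
\emph{Step 1: the flat operator in the region $r>r_0(t)$.} In this region $\Phi$ is of class $C^2$, and
\[
\Phi_r=H'(\xi)+\lambda\theta e^r-\frac Nr,\qquad \Phi_{rr}=H''(\xi)+\lambda\theta e^r+\frac N{r^2}.
\]
Since $N/r\le\tau/2$ and $H'$ is increasing,
\begin{equation}\label{slope}
\Phi_r\ge\tfrac12\big(H'(\xi)+\lambda\theta e^r\big)\ge\frac\tau2\ge\frac Nr .
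\end{equation}
We have $1/T\le\theta$, $|\theta'|\le\theta^2$ and $|\theta''|\le2\theta^3$, and \eqref{slope} gives $\theta\le2\Phi_r/\lambda$. Together with \eqref{admissible}, this yields
\begin{equation}\label{small}
\begin{gathered}
|\Phi_t|\le\frac C\lambda\Phi_r^2,\qquad |\Phi_{tr}|\le\frac2\lambda\Phi_r\Phi_{rr},\qquad |\Phi_{tt}|\le\frac C{\lambda^2}\Phi_r^2\Phi_{rr},\\
\Phi_{rr}\le\Big(\frac8\lambda+\frac1N\Big)\Phi_r^2\le\Phi_r^2 .
\end{gathered}
\end{equation}
Suppose that $v$ has compact support in this region, and let $w=e^\Phi v$. Then $-e^\Phi(v_t+v_{rr})=S_1+S_2+\Phi_{rr}w$, where
\[
S_1=-w_{rr}+(\Phi_t-\Phi_r^2)w,\qquad S_2=-w_t+2\Phi_rw_r .
\]
Integrating by parts, first for smooth $w$ and then by density, we find
\[
\iint S_1S_2\,dr\,dt=\iint\Big[\Phi_{rr}w_r^2+\Big(3\Phi_r^2\Phi_{rr}+\tfrac12\Phi_{tt}-2\Phi_r\Phi_{tr}-\Phi_t\Phi_{rr}\Big)w^2\Big]dr\,dt .
\]
For large $\lambda$, \eqref{small} shows that the coefficient of $w^2$ is at least $2\Phi_r^2\Phi_{rr}$. On the other hand,
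\[
2S_1S_2\le e^{2\Phi}(v_t+v_{rr})^2+\Phi_{rr}^2w^2,\qquad e^{2\Phi}(v_r^2+\Phi_r^2v^2)\le2w_r^2+3\Phi_r^2w^2 .
\]
Using $\Phi_{rr}\le\Phi_r^2$, we conclude that
\begin{equation}\label{flat}
\iint\Phi_{rr}(v_r^2+\Phi_r^2v^2)e^{2\Phi}dr\,dt\le\iint(v_t+v_{rr})^2e^{2\Phi}dr\,dt .
\end{equation}

\emph{Step 2: the drift and the measure.} Let $v$ be as in Step 1. Take smooth functions $\chi_j(r)$, supported in $[2^{j-1},2^{j+1}]$, with $\sum_{j\in\mathbb Z}\chi_j^2=1$, $|\chi_j'|\le C/r$ and $|\chi_j''|\le C/r^2$. By Lemma \ref{lem:geom}, $m$ is comparable to a constant $m_j$ on the support of $\chi_j$, uniformly in $j$. Apply \eqref{flat} to $\chi_jv$, multiply by $m_j$ and sum. Since $\sum_j(\chi_jv)_r^2\ge v_r^2$ and $|B|\le C/r$, formula \eqref{liouville} gives
\[
\iint\Phi_{rr}(v_r^2+\Phi_r^2v^2)e^{2\Phi}dx\,dt\le C\iint\Big((P^*v)^2+\frac{v_r^2}{r^2}+\frac{v^2}{r^4}\Big)e^{2\Phi}dx\,dt .
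\]
Now $r^{-2}\le\Phi_{rr}/N$ and $r^{-1}\le\Phi_r$. We fix $N$ so large that the last two terms are absorbed, and obtain
\begin{equation}\label{outer}
\iint\Phi_{rr}(v_r^2+\Phi_r^2v^2)e^{2\Phi}dx\,dt\le C\|e^\Phi P^*v\|^2 .
\end{equation}

\emph{Step 3: the boundary layer.} We now drop the assumption that $v$ is supported in $r>r_0$. Let $\Phi_0(t)$ be the value of $\Phi$ at $r=0$. By \eqref{admissible} we have $|\tau'|\le\lambda^{-1}\tau^2\theta+\lambda\theta^2\le2\tau^3/\lambda^2$, and therefore
\begin{equation}\label{slow}
|r_0'/r_0|+|\Phi_0'|\le C\lambda^{-1}r_0^{-2}.
\end{equation}
Since $|(1/H')'|\le1/\lambda$ and $\lambda\ge8N$, we have $H'(\xi)\le2H'(t/T)$ for $r\le2r_0$. Hence $\Phi_r\le C\tau$ there. Also $\Phi_r\ge\tau/2$ for all $r\ne r_0$. It follows that
\begin{equation}\label{compare}
\Phi\ge\Phi_0,\qquad \Phi\le\Phi_0+C\ \text{ if }r\le2r_0,\qquad \Phi\ge\Phi_0+K\ \text{ if }r\ge Kr_0 .
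\end{equation}
Set $\mathcal I_0=\|e^\Phi P^*v\|^2$ and
\[
\mathcal I_1=\iint_{r>2r_0}\Phi_{rr}(v_r^2+\Phi_r^2v^2)e^{2\Phi}dx\,dt,\qquad
\mathcal I_2=\iint_{r<2r_0}\Big(\frac{v_r^2}{r_0^2}+\frac{v^2}{r_0^4}\Big)e^{2\Phi_0}dx\,dt .
\]
Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $0$ near $[0,1]$ and to $1$ on $[2,\infty)$. We take $\lambda\ge CK^2$. Then, for $R=r_0$ and for $R=Kr_0$, \eqref{slow} gives $|R'/R|\le R^{-2}$, and so
\begin{equation}\label{commutator}
\big|P^*(\chi(r/R)v)-\chi(r/R)P^*v\big|\le C\Big(\frac{|v_r|}{R}+\frac{|v|}{R^2}\Big)1_{\{R<r<2R\}} .
\end{equation}
Applying \eqref{outer} to $\chi(r/r_0)v$ and using \eqref{compare}, we get
\begin{equation}\label{I1}
\mathcal I_1\le C(\mathcal I_0+\mathcal I_2).
\end{equation}

Next let $R=Kr_0$, $w=(1-\chi(r/R))v$ and $\varpi(t)=r_0^{-2}e^{2\Phi_0}$. The energy identity reads
\[
\int_0^T\varpi\|w_r\|^2dt=\iint\varpi\,wP^*w\,dx\,dt-\frac12\int_0^T\varpi'\|w\|^2dt .
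\]
We have $\|w\|\le CKr_0\|w_r\|$ by Lemma \ref{lem:geom}, and $|\varpi'|\le C\lambda^{-1}r_0^{-2}\varpi$ by \eqref{slow}. So the last term is absorbed when $\lambda\ge CK^2$, and
\[
\int_0^T\varpi\|w_r\|^2dt\le CK^2\|e^{\Phi_0}P^*w\|^2 .
\]
Since $w=v$ for $r<2r_0$, Lemma \ref{lem:geom} also gives $\mathcal I_2\le CK^2\int_0^T\varpi\|w_r\|^2dt$. For $R<r<2R$ we have $\Phi_{rr}\ge(2R)^{-2}$ and $\Phi_r\ge(2R)^{-1}$. Hence \eqref{compare} and \eqref{commutator} yield
\begin{equation}\label{I2}
\mathcal I_2\le CK^4\|e^{\Phi_0}P^*w\|^2\le CK^4\big(\mathcal I_0+e^{-2K}\mathcal I_1\big).
\end{equation}
We fix $K$ so large that \eqref{I1} and \eqref{I2} bound $\mathcal I_1+\mathcal I_2$ by a multiple of $\mathcal I_0$, and then we fix $\lambda$.

Finally, $\Gamma^2\le4\Phi_r^2\Phi_{rr}$ for $r>2r_0$, while $\Gamma^2\le H'(\xi)^4\le Cr_0^{-4}$ for $r<2r_0$. In view of \eqref{compare}, this proves \eqref{carleman}.
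\end{proof}

From now on $N$, $\lambda$, $C_0$ and $\kappa$ are fixed. They depend only on $a$ and $\omega$.

\section{Null controllability for the nonhomogeneous equation}\label{sec:nonhom}

Let $H$ be admissible, and let $\cF$ be the Hilbert space of functions on $Q$ with norm
\[
\|f\|_\cF:=\|\Gamma^{-1}e^{-\Phi}f\| .
\]
The number $C_H:=\sup_Q(1+\Gamma)e^\Phi$ is finite, so $\cF\subset L^2(Q)$. The next result follows from Theorem \ref{thm:carleman} by the duality method of \cite{FI}.

\begin{theorem}\label{thm:nonhom}
There is a bounded linear map $\cS:\cF\to Z_T$ such that $z=\cS f$ satisfies
\[
Pz=f\quad\text{for }x\notin\omega_3,\qquad z(0)=z(T)=0,
\]
and
\begin{equation}\label{Sbound}
\|e^{-\Phi}z\|\le C_0\|f\|_\cF,\qquad \|Pz\|+\|f\|\le C\,C_H\|f\|_\cF,
\end{equation}
where $C$ depends only on $a$ and $\omega$.
\end{theorem}

\begin{proof}
Let $X$ be the space of functions in $Z_T$ that vanish in $(0,T)\times\omega_1$. By \eqref{carleman}, the linear form $e^\Phi P^*v\mapsto\iint_Qfv$, $v\in X$, is well defined and has norm at most $C_0\|f\|_\cF$. Write its Riesz representative in the closure of $e^\Phi P^*X$ as $e^{-\Phi}z_0$. Then $z_0$ depends linearly on $f$, and
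\[
\|e^{-\Phi}z_0\|\le C_0\|f\|_\cF,\qquad \iint_Qz_0P^*v=\iint_Qfv\quad\text{for all }v\in X .
\]
For $j=1,2$, let $\zeta_j(x)$ be smooth, with values in $[0,1]$, equal to $0$ in $\omega_j$ and to $1$ outside $\omega_{j+1}$. If $v\in Z_T$, then $\zeta_1v\in X$. So $z_1=\zeta_1z_0$ satisfies
\[
\iint_Qz_1P^*v=\iint_Q\Big[\big(\zeta_1f+(a\zeta_1')'z_0\big)v+2a\zeta_1'z_0v_x\Big]\qquad\text{for all }v\in Z_T .
\]
The right-hand side defines a source in $L^2(0,T;(H^1_a)')$ of norm at most $C(\|f\|+\|z_0\|)$. We compare this identity with \eqref{duality}. When $v$ ranges over the functions with $v(T)=0$, $P^*v$ ranges over $L^2(Q)$. Hence $z_1$ is the variational solution with this source and zero initial state. Taking arbitrary $v\in Z_T$ then gives $z_1(T)=0$. By Proposition \ref{prop:wp},
\[
\|\sqrt a\,z_{1,x}\|\le C(\|f\|+\|z_0\|)\le C\,C_H\|f\|_\cF .
\]
Set $z=\zeta_2z_1$. Then $Pz=\zeta_2f-2a\zeta_2'z_{1,x}-(a\zeta_2')'z_1$ belongs to $L^2(Q)$, so $z\in Z_T$. Since $|z|\le|z_0|$, all the claims follow.
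\end{proof}

We now estimate a memory term in these norms. This is where the growth of $H(\xi)$ in time is used.

\begin{lemma}\label{lem:volterra}
Let $G:[0,\infty)\to[0,\infty)$ be nondecreasing, and let $H$ be admissible with
\begin{equation}\label{HG}
(H')^2\sqrt{H''}\ge4C_0T\,G(H)\quad\text{on }[0,L+1].
\end{equation}
Set
\[
\cV z(t,x):=e^{-\kappa/(T-t)}\int_0^tG\big(H(\xi(s,x))\big)\,|z(s,x)|\,ds .
\]
Then $\|\cV z\|_\cF\le\frac1{2C_0}\|e^{-\Phi}z\|$.
\end{lemma}

\begin{proof}
Fix $x$ and write $h(t)=H(\xi(t,x))$, so that $h'=H'(\xi)/T$. By \eqref{W2} and \eqref{HG},
\[
\big(\Gamma^{-1}e^{-\Phi}\cV z\big)(t,x)\le\frac1{4C_0}\int_0^tk(t,s)\,\big|e^{-\Phi}z\big|(s,x)\,ds,\qquad k(t,s):=h'(t)e^{h(s)-h(t)} .
\]
Clearly $\int_s^Tk(t,s)\,dt\le1$. By \eqref{admissible}, $(\log H')'\le H'/2$, so $h'(t)\le h'(s)e^{(h(t)-h(s))/2}$. This gives $\int_0^tk(t,s)\,ds\le2$. By Schur's test, the integral operator has norm at most $\sqrt2$ in $L^2(0,T)$. It remains to integrate in $x$.
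\end{proof}

\section{Null controllability for the memory system}\label{sec:memory}

We begin with the linear system. We write
\[
\cM_by(t,x):=\int_0^tb(t,s,x)y(s,x)\,ds,\qquad \cM_b^*v(s,x):=\int_s^Tb(t,s,x)v(t,x)\,dt .
\]

\begin{theorem}\label{thm:cost}
Assume \eqref{hyp-a}. There is $C=C(a,\omega)$ such that, for all $T>0$, $M\ge0$ and every measurable kernel $b$ satisfying \eqref{hyp-b}, the linear system is null controllable in time $T$ and
\[
\mathcal C(b,T)\le\exp\Big(C\Big(1+\frac1T+(MT)^{2/5}\Big)\Big).
\]
\end{theorem}

\begin{proof}
Take $H(\xi)=\Lambda e^\xi$ with $\Lambda=\max\{\lambda,(4C_0MT)^{2/5}\}$. This function is admissible and satisfies \eqref{HG} with $G\equiv M$. Moreover $\Gamma\ge1$, and $C_H\le e^{C\Lambda}$ by \eqref{W1}.

Let $1/\delta=1+4/T+M^{1/4}$, and let $\bar y$ be the uncontrolled solution. The Duhamel formula gives $\|\bar y(t)\|\le\cosh(\sqrt M\,t)\|y_0\|$. Hence $\|\bar y(t)\|\le e^{2/\delta}\|y_0\|$ for $t\le2\delta$. Let $\eta(t)$ be smooth, with $0\le\eta\le1$ and $|\eta'|\le2/\delta$, equal to $1$ for $t\le\delta$ and to $0$ for $t\ge2\delta$. The function
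\[
f_0:=\cM_b(\eta\bar y)-P(\eta\bar y)=-\eta'\bar y+\int_0^tb(t,s,x)\big(\eta(s)-\eta(t)\big)\bar y(s,x)\,ds
\]
vanishes for $t\le\delta$, and
\[
\|f_0(t)\|\le\Big(\frac2\delta1_{\{t\le2\delta\}}+2\delta Me^{-\kappa/(T-t)}\Big)e^{2/\delta}\|y_0\| .
\]
Since $\delta\le\min\{1,T/4\}\le\sqrt T$, it follows from \eqref{W1} that
\[
\|f_0\|_\cF\le e^{C/\delta}(1+MT)\|y_0\| .
\]

By Theorem \ref{thm:nonhom} and Lemma \ref{lem:volterra}, the operator $\cM_b\cS$ has norm at most $1/2$ in $\cF$. So there is $f\in\cF$ with $f=f_0+\cM_b\cS f$ and $\|f\|_\cF\le2\|f_0\|_\cF$. Put
\[
z=\cS f,\qquad y=\eta\bar y+z,\qquad u=Pz-f .
\]
Then $u$ vanishes for $x\notin\omega_3$, $Py=\cM_by+u$, $y(0)=y_0$ and $y(T)=0$. By \eqref{Sbound},
\[
\|u\|\le e^{C(\Lambda+1/\delta)}(1+MT)\|y_0\| .
\]
Finally, Young's inequality gives $M^{1/4}=(MT)^{1/4}T^{-1/4}\le(MT)^{2/5}+T^{-2/3}$, and the result follows.
\end{proof}

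For a nonlinear kernel, the effective size of the memory depends on the size of the state. We therefore adapt $H$ to $g$.

\begin{theorem}\label{thm:nonlinear}
Assume \eqref{hyp-a}, and let $g$ satisfy \eqref{hyp-g} and \eqref{test}. Then, for all $T>0$, $F\in\mathcal G(g,T)$ and $y_0\in L^\infty(0,1)$, there is $u\in L^2(Q)$ such that \eqref{sys} has a solution $y\in W_T\cap L^\infty(Q)$ with $y(T,\cdot)=0$.
\end{theorem}

\begin{proof}
The constants in this proof may depend on all the data, but not on the number $H_0$ introduced in Step 2.

\medskip
\emph{Step 1: reduction to zero initial state.} Let $\bar y$ be the bounded uncontrolled solution on an interval $[0,2\delta]$ with $\delta\le T/4$. Let $w=\eta\bar y$, with $\eta$ as in the previous proof. Then $w$ and $Pw$ are bounded and vanish for $t\ge2\delta$. For bounded $z$, define
\[
\cN(z)(t,x):=\int_0^tF\big(t,s,x,(w+z)(s,x)\big)\,ds-Pw(t,x).
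\]
We claim that
\begin{equation}\label{Nbound}
|\cN(z)(t,x)|\le C_1e^{-\kappa/(T-t)}\Big(1_{\{t>\delta\}}+\int_0^t|z|\,g\big(\log(2+|z|)\big)\,ds\Big).
\end{equation}
Indeed, \eqref{hyp-g} and \eqref{hyp-F} give
\[
|F(t,s,x,w+z)|\le Ce^{-\kappa/(T-t)}\big(1+|z|\,g(\log(2+|z|))\big),
\]
which proves \eqref{Nbound} for $t>\delta$. For $t\le\delta$, $\cN(z)$ is the integral of $F(t,s,x,w+z)-F(t,s,x,w)$. We bound this difference by the Lipschitz property where $|z|\le1$, and by the last inequality where $|z|>1$. Since $g\ge g(0)>0$, the claim follows.

\medskip
\emph{Step 2: choice of the weight.} Put $G(\ell)=C_1g(3\ell)$. For $H_0\ge2$, let $H$ solve
\begin{equation}\label{ODE}
H'=\Big(6\,(4C_0T)^2\int_0^HG(\ell)^2d\ell\Big)^{1/6},\qquad H(0)=H_0 .
\end{equation}
By \eqref{hyp-g}, $\int_0^HG^2$ is comparable to $Hg(H)^2$. So the right-hand side is comparable to $H^{1/6}g(H)^{1/3}$, and \eqref{test} says precisely that $H$ exists on $[0,\infty)$. Differentiating \eqref{ODE}, we find
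\[
(H')^2\sqrt{H''}=4C_0T\,G(H),\qquad \frac{H''}{(H')^2}=\frac{G(H)^2}{6\int_0^HG^2}\le\frac CH .
\]
Since $g$ is doubling, there is also $n_0$ such that
\begin{equation}\label{poly}
cH^{1/6}\le H'\le CH^{n_0},\qquad G(H)\le CH^{n_0}.
\end{equation}
Thus, for large $H_0$, the function $H$ is admissible and satisfies \eqref{HG}. Furthermore $\Gamma^{-1}\le CH'(\xi)$. By \eqref{W1} and \eqref{poly},
\begin{equation}\label{seedsmall}
\big\|C_1e^{-\kappa/(T-t)}1_{\{t>\delta\}}\big\|_\cF\le C\sup_{\ell\ge H_0}\ell^{n_0}e^{-\ell}\le\frac1{2C_0}
\end{equation}
when $H_0$ is large.

\medskip
\emph{Step 3: a truncated fixed point.} The set $\mathcal K=\{z:\|e^{-\Phi}z\|\le1\}$ is bounded, closed and convex in $L^2(Q)$. For $z\in\mathcal K$ let
\[
\hat z:=\max\big\{-e^{2H(\xi)},\min\{z,e^{2H(\xi)}\}\big\}.
\]
Then $|\hat z|\le|z|$ and $\log(2+|\hat z|)\le3H(\xi)$. By \eqref{Nbound},
\begin{equation}\label{Nhat}
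|\cN(\hat z)|\le C_1e^{-\kappa/(T-t)}1_{\{t>\delta\}}+\cV\hat z .
\end{equation}
So \eqref{seedsmall} and Lemma \ref{lem:volterra} give $\|\cN(\hat z)\|_\cF\le1/C_0$. By \eqref{Sbound}, the map $z\mapsto\cS\cN(\hat z)$ sends $\mathcal K$ into itself. Its range is relatively compact, because $\cS$ is compact from $\cF$ to $L^2(Q)$.

This map is also continuous. Let $z_n\to z$ in $L^2(Q)$, with $z_n\in\mathcal K$. The functions $\hat z_n$ are uniformly bounded, so $\cN(\hat z_n)\to\cN(\hat z)$ in $L^2(Q)$. This sequence is bounded in $\cF$, hence converges weakly in $\cF$, and its image under $\cS$ converges in $L^2(Q)$. By Schauder's theorem there is $z\in\mathcal K\cap Z_T$ with
\[
Pz=\cN(\hat z)\quad\text{for }x\notin\omega_3,\qquad z(0)=z(T)=0 .
\]

\emph{Step 4: the truncation is inactive outside $\omega_4$.} Let $(t_*,x_*)\in Q$ with $x_*\notin\omega_4$. Put $\ell=H(\xi(t_*,x_*))\ge H_0$ and $\epsilon=\ell^{-n_0-1}$, and let $D=D_\epsilon(t_*,x_*)$. For large $H_0$, the set $D$ does not meet $(0,T)\times\omega_3$, and $\xi\le\xi(t_*,x_*)+\epsilon$ in $D$. By \eqref{poly}, $H$ needs an interval of length at least $c\ell^{-n_0}>\epsilon$ to increase from $\ell$ to $\ell+1$. Therefore $H(\xi(s,x))\le\ell+1$ whenever $(t,x)\in D$ and $s\le t$. From \eqref{Nhat}, \eqref{W1} and \eqref{poly} we get
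\[
\|Pz\|_{L^\infty(D)}\le C\ell^{n_0}e^{2\ell},\qquad \|z\|_{L^2(D)}\le\sup_De^\Phi\le C\ell^{Nn_0}e^\ell .
\]
Lemma \ref{lem:sup} now gives
\[
|z(t_*,x_*)|\le C\ell^{-n_0-2}e^{2\ell}+C\ell^{\nu(n_0+1)+Nn_0}e^\ell\le e^{2\ell},
\]
provided $H_0$ is large enough. Thus $\hat z=z$ for $x\notin\omega_4$.

The function $z$ is also bounded in $(0,T)\times\omega_4$, by \eqref{pointwise} and the embedding of $Z_T$ in $C([0,T];H^1_a)$. Hence $z\in L^\infty(Q)$ and $u:=Pz-\cN(z)\in L^2(Q)$. Since $\cN$ is local in $x$, $u$ vanishes for $x\notin\omega_4$. The function $y=w+z$ is the required solution.
\end{proof}

\begin{remark}\label{rem:kaplan}
Theorem \ref{thm:nonlinear} covers equations that blow up without control. Let $F=1_{\{t<T/2\}}f(y)$, with $f(y)=|y|\log^p(2+|y|)$ and $2<p\le5/2$. We use Kaplan's argument \cite{Ka}. Let $\gamma_1>0$ be the first eigenvalue of $\mathcal A$, and let $e_1$ be the corresponding eigenfunction that is positive in $(0,1)$ and has $\int_0^1e_1=1$. If $u=0$, Jensen's inequality shows that $Z(t)=e^{\gamma_1t}\int_0^1ye_1\,dx$ satisfies $Z'\ge c\int_0^tf(Z)\,ds$ for $t<T/2$. Hence, if $Z(0)>0$, $Z$ is nondecreasing and $Z(t+h)\ge Z(t)+\frac c2h^2f(Z(t))$. So $Z$ passes from $2^n$ to $2^{n+1}$ in a time at most $Cn^{-p/2}$. These times are summable, and the solution blows up before $T/2$ when $Z(0)$ is large.
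\end{remark}

\section{Optimality of the cost and of the growth condition}\label{sec:lower}

Fix an open interval $J\Subset(0,1)\setminus\overline\omega$ and a point $x_J\in J$. Set $\sigma(x)=\int_{x_J}^xa^{-1/2}$, and choose $d_*\in(0,1]$ such that $[-d_*,d_*]\subset\sigma(J)$. As in \eqref{liouville}, on $J$ we have
\[
P^*=-\partial_t-\partial_\sigma^2-B_J\,\partial_\sigma,
\]
with $B_J$ continuous and bounded. Unless stated otherwise, the constants of this section depend only on $a$ and $J$.

Both lower bounds are built from one profile of Meshkov type. Let
\[
E(X):=\exp\Big(-\frac3{4\sqrt2}\,X_+^{4/3}\Big),\qquad X\in\R .
\]

\begin{lemma}\label{lem:profile}
There is a real function $U\in C^\infty(\R^2)$, $2\pi$-periodic in $t$ and equal to $1$ for $X\le0$, such that
\[
|U|+|U_t+U_{XX}|\le CE,\qquad |U_X|\le C(1+X_+)^{1/3}E,\qquad \int_0^{2\pi}U(t,X)^2dt\ge cE(X)^2 .
\]
\end{lemma}

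\begin{proof}
For integers $j\ge0$ let $X_j=j^{3/2}$, $k_j=\sqrt{j/2}$ and
\[
E_j(X)=E(X_j)e^{-k_j(X-X_j)},\qquad U_j(t,X)=E_j(X)\cos(k_jX+jt).
\]
Then $U_0=1$ and $(\partial_t+\partial_X^2)U_j=0$. The function $k(X)=-E'/E=X_+^{1/3}/\sqrt2$ satisfies $k(X_j)=k_j$. For $j\ge1$ and $X\in[X_{j-1},X_{j+1}]$ we have
\[
|X-X_j|\le C\sqrt j,\qquad |k(X)-k_j|\le C/\sqrt j .
\]
Hence $cE\le E_j\le CE$ on this interval. For $j=0$ the same bounds hold on $(-\infty,X_1]$.

Take a smooth partition of unity $(\chi_j)_{j\ge0}$ on $\R$, with $\chi_0$ supported in $(-\infty,X_1)$ and $\chi_j$ supported in $(X_{j-1},X_{j+1})$ for $j\ge1$. We can arrange that $|\chi_j^{(n)}|\le C(1+j)^{-n/2}$ for $n=1,2$. Set $U=\sum_j\chi_jU_j$. At each point at most two terms are nonzero, and $k_j\le C(1+X_+)^{1/3}$ on the support of $\chi_j$. This gives the bounds on $U$ and $U_X$. Since $k_j|\chi_j'|\le C$, we also have
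\[
|U_t+U_{XX}|=\Big|\sum_j\big(2\chi_j'\,\partial_XU_j+\chi_j''U_j\big)\Big|\le CE .
\]
Finally, the functions $U_j(\cdot,X)$ are orthogonal in $L^2(0,2\pi)$. Therefore $\int_0^{2\pi}U^2dt\ge\pi\sum_j\chi_j^2E_j^2\ge cE^2$.
\end{proof}

In the next statement, time ranges over $\R$ and the integral defining $\cM_b^*$ is taken over $(s,\infty)$.

\begin{proposition}\label{prop:quasimode}
Let $t_0\in\R$, $\ell\ge1$ and $h,\rho,d>0$, with $\rho+2d\le d_*$. Put $\mu=3\ell^{3/2}/d^2$ and $t_1=t_0+(\ell+5)h$, and assume that $\mu h\ge4\pi$. Then there exist
\begin{align*}
&v\in C^2_c\big(\{t_0<t<t_1,\ |\sigma|<\rho+2d\}\big),\\
&b\in C_c^\infty\big(\{t_0<s,\ s+h<t<t_1,\ |\sigma|<\rho+2d\}\big)
\end{align*}
such that $|v|\le C$, $\ v\ge e^{-2}$ on $[t_0+h,t_0+2h]\times\{|\sigma|\le\rho\}$, and
\begin{equation}\label{quasi}
|b|\le C\mu/h,\qquad |P^*v-\cM_b^*v|\le C\mu e^{-\ell}.
\end{equation}
\end{proposition}

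\begin{proof}
We may take $t_0=0$. All cut-off functions below have values in $[0,1]$. Let $\chi\in C_c^\infty(0,t_1)$ be equal to $1$ on $[h,(\ell+4)h]$, with $|\chi'|\le C/h$. Let $\zeta(\sigma)$ be smooth, compactly supported in $|\sigma|<\rho+2d$ and equal to $1$ for $|\sigma|\le\rho+3d/2$, with $|\zeta^{(n)}|\le Cd^{-n}$ for $n=1,2$. Set $X=\sqrt\mu\,(|\sigma|-\rho)$ and
\[
v(t,x)=\chi(t)\zeta(\sigma)e^{-t/h}U(\mu t,X),\qquad \cE(t,x)=e^{-t/h}E(X).
\]
Since $U=1$ for $X\le0$, the function $v$ is of class $C^2$ and equals $e^{-t/h}$ on $[h,2h]\times\{|\sigma|\le\rho\}$. We have $1/h\le\mu$ and $1\le d^{-2}\le\mu$. On the support of $v$ we have $1+X_+\le3\sqrt\mu\,d$, so that $d^{-1}\sqrt\mu\,|U_X|\le C\mu E$. Thus Lemma \ref{lem:profile} gives
\begin{equation}\label{envelope}
|v|\le C\cE,\qquad |P^*v|\le C\mu\,\cE .
\end{equation}

Let $\phi\in C_c(1,2)$ be a cut-off function equal to $1$ on $[5/4,7/4]$. Let $0\le s\le(\ell+1)h$ and $|\sigma|\le\rho+3d/2$. Then $\chi(t)\zeta(\sigma)=1$ for $t\in[s+h,s+2h]$. An interval of length $h/2$ contains at least $\mu h/(8\pi)$ full periods of $U(\mu\,\cdot,X)$. Therefore
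\begin{equation}\label{average}
\Sigma(s,x):=\int_\R\phi\Big(\frac{t-s}h\Big)v(t,x)^2dt\ge c\,h\,\cE(s,x)^2 .
\end{equation}
Let $\vartheta(s,x)$ be a continuous cut-off function, equal to $1$ on $\{s\le\ell h,\ |\sigma|\le\rho+d\}$ and supported in $\{s<(\ell+1)h,\ |\sigma|<\rho+3d/2\}$. Define
\[
b_0(t,s,x)=\frac{\vartheta(s,x)\,P^*v(s,x)}{\Sigma(s,x)}\,\phi\Big(\frac{t-s}h\Big)v(t,x)
\]
when $(s,x)$ is in the support of $\vartheta P^*v$, and $b_0=0$ otherwise. This kernel is continuous and has compact support in the required open set. By \eqref{envelope} and \eqref{average}, $|b_0|\le C\mu/h$. By construction, $\cM_{b_0}^*v=\vartheta P^*v$.

The choice of $\mu$ gives $E(\sqrt\mu\,d)\le e^{-\ell}$. So $\cE\le e^{-\ell}$ at the points of the support of $v$ where $\vartheta\neq1$, and \eqref{quasi} holds for $b_0$. A sufficiently fine mollification $b$ of $b_0$ has the same properties.
\end{proof}

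We first deduce the lower bound in \eqref{twosided}.

\begin{theorem}\label{thm:lower}
Assume \eqref{hyp-a} and let $0<\varepsilon\le1$. There are $c,C>0$, depending only on $a$, $\omega$ and $\varepsilon$, with the following property. If $M\ge\varepsilon$, $T\ge\varepsilon$ and $MT\ge C$, there is a continuous kernel $b$ that satisfies \eqref{hyp-b}, vanishes for $t\ge T-\varepsilon/4$, and has
\[
\mathcal C(b,T)\ge\exp\big(c(MT)^{2/5}\big).
\]
\end{theorem}

\begin{proof}
Here the constants may depend on $\varepsilon$. Let $\ell=c_1(MT)^{2/5}$, with $c_1>0$ to be chosen, and take
\[
\rho=d=d_*/3,\qquad h=\frac T{2(\ell+5)},\qquad t_0=-h .
\]
If $MT$ is large, then $\ell\ge1$ and $\mu h\ge c\,\varepsilon\sqrt\ell\ge4\pi$. Let $v$ and $b_1$ be given by Proposition \ref{prop:quasimode}, restricted to nonnegative times. They vanish for $t\ge T/2$, and $|b_1|\le C\ell^{5/2}/T$.

We now correct $v$ into an exact solution of an adjoint equation. With $\gamma_1$ and $e_1$ as in Remark \ref{rem:kaplan}, set
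\[
v_*(t,x)=e^{-\ell/2}e^{-\gamma_1(T-t)}e_1(x),\qquad \tilde v=v+v_*\in Z_T .
\]
Since $P^*v_*=0$, the residual $\mathcal R=P^*\tilde v-\cM_{b_1}^*\tilde v$ equals $(P^*v-\cM_{b_1}^*v)-\cM_{b_1}^*v_*$. It is continuous, has compact support in $[0,T/2)\times J$, and satisfies
\[
|\mathcal R|\le C\ell^{3/2}e^{-\ell}+C\,\frac{\ell^{5/2}}T\,e^{-\ell/2}.
\]
Take $\phi_*\in C_c(T-\varepsilon/2,T-\varepsilon/4)$ with $\int\phi_*=1$ and $|\phi_*|\le8/\varepsilon$, and define
\[
b_2(t,s,x)=\frac{\phi_*(t)\,\mathcal R(s,x)}{v_*(t,x)},\qquad b=b_1+b_2 .
\]
On the support of $\phi_*$ we have $\tilde v=v_*$. Hence $\cM_{b_2}^*\tilde v=\mathcal R$, that is,
\begin{equation}\label{exact}
P^*\tilde v=\cM_b^*\tilde v\quad\text{in }Q .
\end{equation}
Since $e_1$ is bounded below on $J$,
\[
|b|\le C_2\Big(\frac{\ell^{5/2}}T+\ell^{3/2}e^{-\ell/2}\Big)=C_2\big(c_1^{5/2}M+\ell^{3/2}e^{-\ell/2}\big),
\]
with $C_2$ independent of $c_1$. Choose $c_1$ such that $2C_2c_1^{5/2}\le e^{-4\kappa/\varepsilon}$. For large $MT$ we have $\ell^{3/2}e^{-\ell/2}\le c_1^{5/2}\varepsilon\le c_1^{5/2}M$. Then $|b|\le Me^{-4\kappa/\varepsilon}$. As $b$ vanishes for $T-t\le\varepsilon/4$, it satisfies \eqref{hyp-b}.

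Let $y_0=1_{\{|\sigma|\le\rho\}}$, and let $u$ be any control that drives $y_0$ to zero. We have $\tilde v(0,\cdot)\ge e^{-2}$ on the support of $y_0$, and $\tilde v=v_*$ in $(0,T)\times\omega$. By \eqref{duality} and \eqref{exact},
\[
c\le\int_0^1y_0\,\tilde v(0)\,dx=-\int_0^T\!\!\int_\omega u\,v_*\,dx\,dt\le Ce^{-\ell/2}\|u\| .
\]
Hence $\mathcal C(b,T)\ge e^{\ell/4}$ when $MT$ is large.
\end{proof}

For the nonlinear problem we use Proposition \ref{prop:quasimode} infinitely many times. On consecutive time intervals, it forces the $L^1$ norm of the state on a slowly expanding rectangle to grow, whatever the control does. If \eqref{test} fails, all these rectangles fit into $(0,T)\times J$.

\begin{theorem}\label{thm:blowup}
Assume \eqref{hyp-a}. Let $T>0$, and let $g:[0,\infty)\to(0,\infty)$ be nondecreasing with
\[
\int_1^\infty\frac{d\ell}{\ell^{1/6}g(\ell)^{1/3}}<\infty .
\]
Then there exist $F\in C^\infty(\R^4)$ and $y_0\in C_c^\infty(0,1)$ such that:
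\begin{enumerate}
\item[(i)] $F$ vanishes unless $T/2<t<3T/4$, $x\in J$ and $|y|>1$, and $|\partial_yF|\le g(\log(2+|y|))$;
\item[(ii)] for every $u\in L^2(Q)$, system \eqref{sys} has no solution on $[0,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to obtain (i) with $Cg$ in place of $g$, where $C$ depends only on $a$ and $J$, because we can then apply the construction to $g/C$.

\medskip
\emph{Step 1: the scales.} Let
\[
\ell_n=2^n,\qquad d_n=\max\Big\{n^{-2},\Big(\frac{\ell_n^{5/2}}{g(\ell_n)}\Big)^{1/3}\Big\},\qquad M_n=\frac{\ell_n^{5/2}}{d_n^3}.
\]
Then $M_n\le\min\{g(\ell_n),\,n^6\ell_n^{5/2}\}$. The integral of $\ell^{-1/6}g(\ell)^{-1/3}$ over $(\ell_{n-1},\ell_n)$ is at least $\frac12\ell_n^{5/6}g(\ell_n)^{-1/3}$. Hence $\sum d_n<\infty$. Let $n_1$ be a large integer such that $\sum_{n\ge n_1}d_n\le\min\{T/4,d_*/6\}$. For $n\ge n_1$ define
\begin{gather*}
t_{n_1}=T/2,\qquad t_{n+1}=t_n+d_n,\qquad \rho_{n_1}=d_*/2,\qquad \rho_{n+1}=\rho_n+3d_n,\\
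Q_n=(0,t_n)\times\{|\sigma|<\rho_n\}\subset(0,3T/4)\times J .
\end{gather*}

\emph{Step 2: the kernel.} Apply Proposition \ref{prop:quasimode} on the time interval $(t_n,t_{n+1})$, with
\[
\ell=4\ell_n,\qquad h=h_n:=\frac{d_n}{4\ell_n+5},\qquad \rho=\rho_n+d_n,\qquad d=d_n .
\]
This is allowed if $n_1$ is large, because $\mu h\ge c\sqrt{\ell_n}$. Also $\mu\le Cn^4\ell_n^{3/2}$. For large $n_1$ we obtain functions $v_n$ and $b_n$, supported in $t_n<t<t_{n+1}$, with
\begin{equation}\label{vn}
|b_n|\le CM_n,\qquad |P^*v_n-\cM_{b_n}^*v_n|\le e^{-3\ell_n}1_{Q_{n+1}} .
\end{equation}
Let $\beta_n(t,x)\ge0$ be smooth and compactly supported in $(t_n+h_n,t_n+2h_n)\times\{|\sigma|<\rho_n+d_n\}$. We choose it so that $\int\beta_n\,dt=e^2$ for $|\sigma|\le\rho_n$, and $\beta_n\le C/h_n\le CM_n$. We regard $\beta_n$ as a kernel independent of $s$. Since $v_n\ge e^{-2}$ on its support,
\begin{equation}\label{seed}
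\cM_{\beta_n}^*v_n\ge1_{Q_n}\quad\text{in }Q .
\end{equation}
Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define
\[
F(t,s,x,y):=\sum_{n\ge n_1}\chi\big(e^{-\ell_n}|y|\big)\,\big(b_n(t,s,x)\,y+\beta_n(t,x)\,|y|\big).
\]
Each term is smooth, and the sum is finite on bounded sets of $y$. So $F\in C^\infty(\R^4)$. For each $t$ at most one term is nonzero. The $n$-th term vanishes for $|y|\le e^{\ell_n}$, and its $y$-derivative is bounded by $CM_n\le Cg(\ell_n)$. This proves (i) with $Cg$ in place of $g$. Moreover,
\begin{equation}\label{almost}
\big|F-b_ny-\beta_n|y|\,\big|\le CM_ne^{\ell_n}\qquad\text{for }t_n<t<t_{n+1}\text{ and all }y\in\R .
\end{equation}

\emph{Step 3: amplification.} Suppose that $y$ solves \eqref{sys} on $[0,T]$ for some control $u$, and let $Y_n=\iint_{Q_n}|y|$. The function $v_n$ vanishes at $t=0$, at $t=T$ and in $(0,T)\times\omega$. So \eqref{duality} gives
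\[
\iint_Qy\,P^*v_n=\iint_Qv_n(t,x)\int_0^tF\big(t,s,x,y(s,x)\big)\,ds\,dx\,dt ,
\]
an identity in which the control does not appear. By Fubini's theorem, \eqref{seed}, \eqref{almost} and \eqref{vn},
\begin{align*}
Y_n\le\iint_Q|y|\,\cM_{\beta_n}^*v_n&\le\iint_Qy\,\big(P^*v_n-\cM_{b_n}^*v_n\big)+CTM_ne^{\ell_n}\\
&\le e^{-3\ell_n}Y_{n+1}+\tfrac12e^{2\ell_n}.
\end{align*}
The last inequality holds if $n_1$ is large, independently of $y$, because $M_n\le n^6\ell_n^{5/2}$. Consequently,
\begin{equation}\label{induction}
Y_n\ge e^{2\ell_n}\quad\Longrightarrow\quad Y_{n+1}\ge\tfrac12e^{5\ell_n}\ge e^{2\ell_{n+1}} .
\end{equation}

\emph{Step 4: the initial state.} Fix $\varphi\in C_c^\infty([0,T/2)\times\{|\sigma|<d_*/2\})$ with $\varphi(0,\cdot)\not\equiv0$, and let $y_0=\Lambda\varphi(0,\cdot)$ with $\Lambda>0$. Since $F=0$ for $t\le T/2$, \eqref{duality} gives
\[
\Lambda\|\varphi(0,\cdot)\|^2=\iint_Qy\,P^*\varphi\le\|P^*\varphi\|_{L^\infty(Q)}\,Y_{n_1}.
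\]
We can therefore choose $\Lambda$, independently of $u$, so that $Y_{n_1}\ge e^{2\ell_{n_1}}$. By \eqref{induction}, $Y_n\to\infty$. Thus $y$ is not even integrable in $(0,3T/4)\times J$, a contradiction.
\end{proof}

The kernel of Theorem \ref{thm:blowup} belongs to $\mathcal G(g,T)$, with $C_F=e^{4\kappa/T}$. Together with Theorem \ref{thm:nonlinear}, this gives the announced criterion.

\begin{corollary}\label{cor:iff}
Assume \eqref{hyp-a} and \eqref{hyp-g}, and let $T>0$. Every $y_0\in L^\infty(0,1)$ can be driven to zero in time $T$ for every $F\in\mathcal G(g,T)$ if and only if \eqref{test} holds.
\end{corollary}

\section{Comments}\label{sec:comments}

\subsection{The diffusion coefficient}
The exponent $2/5$ and the criterion \eqref{test} are the same for all the coefficients \eqref{hyp-a} and all control regions $\omega\Subset(0,1)$. The lower bound $xa'\ge-\alpha_1a$ enters only through Lemma \ref{lem:geom}. The constructions of Section \ref{sec:lower} do not use it, and they work for any prescribed value of $\kappa$. In the strongly degenerate case, this lower bound follows from the hypotheses of \cite{AF}. In the weakly degenerate case it is an extra assumption, and we do not know whether Theorems \ref{thm:cost} and \ref{thm:nonlinear} hold without it.

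\subsection{The decay at the final time}
Under \eqref{hyp-a}, condition \eqref{hyp-b} replaces the powers $4$ and $2$ of \cite{AF} by the power $1$ known for the heat equation \cite{TG}, with a constant $\kappa$ that depends neither on $T$ nor on the size of the kernel. We have not tried to optimize $\kappa$. Requiring faster decay would not enlarge the admissible growth, since the kernel of Theorem \ref{thm:blowup} vanishes for $t\ge3T/4$.

\subsection{Smaller classes of kernels}
Our lower bounds concern the full classes \eqref{hyp-b} and $\mathcal G(g,T)$. The kernels we construct depend on $x$, and the nonlinear one is not a product $b(t,s,x)f(y)$. It remains open whether the exponent $2/5$ can be lowered for kernels $b(t,s)$, and whether the exponent $5/2$ can be raised for kernels of product form.

\end{document}
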